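# Exponential Worst-Case Complexity of Mifflin's Algorithm with Selective Gradient Deletion

Claude

*Autonomous unpublished manuscript*

## PREFACE

A descent method for nonsmooth optimization collects gradients near its current point and must decide when to forget them. One policy is to discard the whole collection from time to time. Another is to discard each gradient only when it has become out of date. The second policy keeps more information, but this paper shows that it can be exponentially slower.

## ABSTRACT

We study the worst-case number of iterations of Mifflin's 1977 algorithm, run with its selective deletion rules and without the optional removal of zero-weight gradients. For Lipschitz problems with bounded initial gap and the distance rule, the number needed to reach stationarity tolerance $\varepsilon$ is $\exp(\Theta(\varepsilon^{-2}))$. Smooth functions attain the lower bound. With the rule designed for convex problems, reaching accuracy $\varepsilon$ can take $\exp(\Omega(\varepsilon^{-1}))$ iterations on a 2-Lipschitz convex polyhedral function whose initial level set lies in the unit ball. When the algorithm's parameter $q$ equals 1, this exponent is sharp up to a logarithmic factor.

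The examples have dimension polynomial in $1/\varepsilon$. They exist for all admissible parameters and every deterministic rule that chooses initial trial steps from the outcomes of earlier iterations. Total restarts, or removal of zero-weight gradients, give polynomial bounds.

## 1. INTRODUCTION

Mifflin [13] gave an algorithm for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)\le 0,$$

where $f$ and $h$ are weakly upper semismooth on $\mathbb R^n$. It keeps a set $G$ of generalized gradients and searches along $-\mathrm{Nr}(G)$, where $\mathrm{Nr}(G)$ is the shortest vector in the convex hull of $G$. Its predecessors, due to Wolfe [15] and Lemaréchal [12], periodically reset $G$. Mifflin's algorithm tests the elements of $G$ individually. Rule I uses distance and yields stationary accumulation points [13, Theorem 5.2]. Rule II uses linearization error and is analyzed for convex problems [13, Theorem 5.5]. The introduction of [13] expresses the hope that these tests will lead to a good rate of convergence.

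We determine how far the two convergence theorems can be made quantitative, uniformly in the dimension. In the table, the algorithm's parameters are fixed and the Lipschitz constant is bounded.

| Problem class and target | Lower bound | Upper bound | With total restarts |
|---|---|---|---|
| Rule I, bounded initial gap, $\lvert\mathrm{Nr}(G)\rvert<\varepsilon$ | $2^{c/\varepsilon^2}$ | $2^{C/\varepsilon^2}$ | $O(\varepsilon^{-4})$ |
| Rule II, $q=1$, unconstrained convex $f$, level set of bounded diameter, $f(x)-\min f\le\varepsilon$ | $2^{c/\varepsilon}$ | $(1/\varepsilon)^{C/\varepsilon}$ | $O(\varepsilon^{-3})$ |

The examples are unconstrained. They depend on $\varepsilon$ and on the trial rule, which is defined in section 3. In the convex example we also choose the subgradients returned at kinks. The subgradient method solves that example in $O(\varepsilon^{-2})$ steps.

Polynomial bounds are known for closely related methods. Zhang et al. [16], Davis et al. [2], and Kong and Lewis [8] restart after each descent step and need $O(\varepsilon^{-4})$ gradient updates, up to logarithmic factors in the randomized versions. Kornowski [9] shows that this order is optimal for zero-respecting methods. Kiwiel [7] obtains $O(\varepsilon^{-3})$ for the convex proximal bundle method. Individual retention of nearby gradients is also used in adaptive gradient sampling [1]. We know of no earlier complexity analysis of the deletion rules of [13].

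Existing exponential lower bounds concern other costs. Those of Kornowski [10] and Ding and Yuan [4] count the oracle calls of deterministic methods on nonconvex functions. We count each entire line search as one iteration, a measure in which the method of [8] is polynomial, and our second example is convex. De Loera, Haddock and Rademacher [3] bound the work of Wolfe's procedure for computing one nearest point, which we treat as free.

In our examples $G$ acts as a queue. The vector at its head is almost cancelled by a newly found gradient, and this pair determines the search direction. Before the head is deleted, three more vectors join the queue. The queue therefore grows geometrically while the objective hardly decreases.

Sections 2 and 3 contain preliminaries and the algorithm. Section 4 constructs the queue. Section 5 realizes it by functions, using a resisting oracle in the manner of Nemirovski and Yudin [14]. Section 6 proves the upper bounds. We write $\langle x,y\rangle$ for the scalar product and $|x|$ for the Euclidean norm.

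## 2. DEFINITIONS AND PRELIMINARY RESULTS

### 2a. Nearest Points

It is convenient to represent a nonzero nearest point $v$ by $w=v/|v|^2$. We call $\langle g,w\rangle$ the *value* of $g$ at $w$. Dividing the usual optimality condition $\langle g,v\rangle\ge|v|^2$ by $|v|^2$ gives the following.

**Proposition 1.** *Let $G$ be finite and $w\ne0$. Then $\mathrm{Nr}(G)=w/|w|^2$ if and only if every element of $G$ has value at least 1 at $w$, and $w$ is a nonnegative combination of elements of value 1. The coefficients of such a combination sum to $|w|^2$.*

### 2b. Vectors That Encode an Order

We use the Johnson–Lindenstrauss lemma [6] in its scalar product form.

**Proposition 2.** *Given $N\ge2$ Euclidean vectors and $\eta\in(0,1)$, there is a linear map into a space of dimension $O(\eta^{-2}\log N)$ that changes each scalar product $\langle x,y\rangle$ among them by at most $\eta|x||y|$.*

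The next result builds on the familiar binary-tree factorization of a triangular matrix, used for example in [5].

**Proposition 3.** *Let $T\ge2$, $M\le4^T$, $\omega\in(0,1)$ and $\sigma_1,\dots,\sigma_M\in[0,1]$. In dimension $O(T^3)$ there are unit vectors $\pi_1,\dots,\pi_M$ and vectors $a,b,U_1,\dots,U_M$, with norms bounded by an absolute constant, such that*

(a) $\langle\pi_k,a\rangle=1$, $\langle\pi_k,b\rangle=\sigma_k$, *and $U_k$ is orthogonal to $a$, $b$ and $\pi_k$;*

(b) $|\langle\pi_i,\pi_k\rangle|\le1/4$ *for $i\ne k$;*

(c) $\left|\langle\pi_i,U_k\rangle-\frac2T\operatorname{sgn}(i-k)-(1-\omega)\mathbf 1_{i=k+1}\right|\le\frac1T$.

*Proof:* Represent $k$ by the $2T$ binary digits of $k-1$. Take orthonormal vectors $E_s$, indexed by nonempty binary strings of length at most $2T$, and further orthonormal vectors $E'_k$. Let $s^*$ be $s$ with its last digit changed. Summing over the nonempty prefixes $s$ of $k$, put

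$$A_k=\sum E_s,\qquad B_k=\sum\pm E_{s^*},$$

with the plus sign when $s$ ends in 0. Only the first digit at which $i$ and $k$ differ contributes to $\langle A_i,B_k\rangle$, so this product is $\operatorname{sgn}(i-k)$. Define

$$h_k=\frac1{\sqrt{10}}\Big(\frac{A_k}{\sqrt{2T}}+3E'_k\Big),\qquad V_k=\sqrt{10}\Big(\frac{4B_k}{\sqrt{2T}}+\frac{1-\omega}3E'_{k+1}\Big).$$

The $h_k$ are unit vectors with mutual products in $[0,1/10]$, and $\langle h_i,V_k\rangle$ satisfies (c) with no error.

Apply Proposition 2 with $\eta$ a small absolute multiple of $1/T$. Normalize each new $h_k$, and subtract from $V_k$ its component along $h_k$. All products change by $O(\eta)$. Finally set

$$\pi_k=\tfrac14\big(1,\sigma_k,\sqrt{1-\sigma_k^2},\sqrt{14}\,h_k\big),\qquad U_k=\big(0,0,0,4V_k/\sqrt{14}\big),$$

$a=(4,0,0,0)$ and $b=(0,4,0,0)$. □

## 3. THE ALGORITHM

The parameters satisfy $0<m_2<m_1<1$, $0<\alpha_2<\alpha_1$, $q\ge1$, $0<\beta_2\le\beta_1$ and $\beta_1|g_0|^{q-1}<1$. In our examples $|g_0|=O(\varepsilon)$, so for small $\varepsilon$ the last condition only requires $\beta_1<1$ when $q=1$. An oracle returns a generalized gradient of $f$ at feasible points and of $h$ elsewhere.

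We describe the direction $d$ of [13] by the *state* $w=-d/|d|^2$. Then $x+td=x-\tau w$ with $\tau=t|d|^2$. A step $\tau$ belongs to LT if $x-\tau w$ is feasible and $f(x-\tau w)\le f(x)-m_2\tau$. It belongs to RT if the gradient returned there has value at most $m_1$ at $w$. In this notation the algorithm is as follows.

**Step 0.** Start at a feasible $x_0$ with $G=\{g_0\}$, $w=g_0/|g_0|^2$ and $\delta=|g_0|$.

**Step 1.** Put $\tau_L=0$ and $\tau_N=\tau_R=\infty$, and choose a trial $\tau>0$. A trial in LT becomes $\tau_L$, and any other trial becomes $\tau_N$. A trial in RT also becomes $\tau_R$. Stop when $(\tau_R-\tau_L)|w|\le\alpha_2\delta$. Until then, the next trial is $2\tau$ if $\tau_N=\infty$, and $(\tau_L+\tau_N)/2$ otherwise.

**Step 2.**

a. Move to $x-\tau_Lw$.

b. Add to $G$ the gradients $g_L,g_R$ obtained at $\tau_L,\tau_R$.

c. Delete every element selected by the deletion rule.

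d. Compute $v=\mathrm{Nr}(G)$.

e. If $|v|<\beta_2\delta^q$, replace $\delta$ by $\beta_1\delta^q$ and return to c. Otherwise set $w=v/|v|^2$, replace $\delta$ by $\min(\delta,|v|)$, and go to Step 1.

**Deletion Rules.** Let $g$ have been obtained at $y$. Rule I deletes $g$ if $|x-y|>\alpha_1\delta$. For an unconstrained convex problem, rule II deletes $g$ if

$$f(x)-f(y)-\langle g,x-y\rangle>\alpha_1\delta|g_x-g|,\tag{3.1}$$

where $g_x$ is the gradient returned at $x$. On any problem, rule II deletes $g$ only if $|x-y|>\alpha_1\delta$ [13, Lemma 3.1].

An *iteration* is one execution of Steps 1 and 2. The first trial in Step 1 is left open in [13]. A *trial rule* chooses it as any deterministic function of the values of $x,f(x),G,w,\delta$ at the entries to Step 1 so far, and of the final $\tau_L,\tau_R$ of earlier searches.

## 4. A SCHEDULE OF GRADIENTS AND ASSOCIATED RESULTS

Put $\omega=m_2/4$. Choose a small constant $s>0$ and then a much smaller constant $c>0$, both depending only on the parameters. Let the real number $R>0$ and the integer $T$ satisfy

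$$1/c\le T\le cR^2,\tag{4.1}$$

and put $S=sR$. In particular $R$ and $S$ are large. Constants implied by $O(\cdot)$ in this section do not depend on $s,c,R,T$.

Define $M_0=2$ and $M_{l+1}=3(M_l-1)$. Then $2^l<M_l\le3^l$ for $l\ge1$. For $1\le l\le T$ and $1\le k<M_l$, choose positive numbers $R_{l,k}$, strictly increasing in lexicographic order, with

$$R_{l,1}^2=R^2+2l,\qquad R^2+2l+1<R_{l,k}^2<R^2+2l+2\quad(k\ge2).$$

Set $\sigma_{l,k}=R/R_{l,k}\in[0.99,1]$ for $k<M_l$, and $\sigma_{l,M_l}=0.9$.

For each $l=1,\dots,T$ apply Proposition 3 to these numbers. Let $H_l$ be the orthogonal sum of three copies of the resulting space. Place $\pi_k$ in copy number $k\bmod3$ and call it $p_{l,k}$. Repeat $a,b,U_k$ in all three copies to obtain $a_l,b_l,U_{l,k}$. Our space is the orthogonal sum of the $H_l$ and of the lines spanned by further orthonormal vectors $e,e',z_1,\dots,z_{T+1}$. Its dimension is $O(T^4)$.

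A *stage* is a pair $(l,k)$ with $0\le l<T$ and $1\le k\le M_l$, and $l$ is its *level*. The stage is *regular* if $k<M_l$. A regular stage has three orthonormal *children* $p_{l+1,3k-2},p_{l+1,3k-1},p_{l+1,3k}$, whose sum we denote by $C_{l,k}$. Put

$$B_l=e'+\sum_{j\le l}z_j+\frac12\sum_{j\ne l,l+1}a_j$$

and define

$$w_{l,k}=\rho e+B_l+(a_l+U_{l,k})+2(a_{l+1}-C_{l,k})\qquad(k<M_l),$$

$$w_{l,M_l}=\rho e+B_l+\tfrac12(a_l+p_{l,M_l})+(a_{l+1}+Sb_{l+1})-Sz_{l+2}.$$

For $l=0$, omit the first parenthesis in each formula, and take $\rho=\omega R/2$ at stage $(0,1)$ and $\rho=R/2$ at stage $(0,2)$. For $l\ge1$, choose $\rho>0$ so that $|w_{l,k}|^2=R_{l,k}^2-3$ at regular stages and $|w_{l,M_l}|=R$. This is possible because the part orthogonal to $e$ has norm $O((s+\sqrt c)R)$.

A regular stage has four states $w^0_{l,k},\dots,w^3_{l,k}$, where $w^i_{l,k}$ is $w_{l,k}$ plus its first $i$ children. The children are orthogonal to $w_{l,k}$, so

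$$|w^i_{l,k}|^2=R_{l,k}^2-3+i\qquad(l\ge1).\tag{4.2}$$

The stage $(l,M_l)$ has the single state $u_{l+1}=w_{l,M_l}$. Every state has $e'$-coordinate 1.

Finally define

$$r_{0,k}=\frac{w_{0,k}}{|w_{0,k}|^2},\qquad r_{l,k}=\frac{2w_{l,k}}{|w_{l,k}|^2}-p_{l,k}\quad(1\le l<T).$$

For the convex example we also need

$$\gamma_1=e'+\theta_1z_1,\qquad\gamma_l=p_{l-1,M_{l-1}}+\theta_lz_l\quad(2\le l<T),$$

with numbers $\theta_l\in[1,3/2]$ to be chosen later. All these vectors have norm at most 2.

The *schedule* starts at $w^0_{0,1}$ with $r_{0,1}$ already generated. It visits the states in lexicographic order and ends at $u_T$. Each move generates one vector:

- A move within a regular stage generates the child being added.
- A move to a new stage generates the vector $r$ of that stage. If the stage being left is $(l,k)$ with $l\ge1$, then $p_{l,k}$ *expires*.

There are at least $M_T>2^T$ moves, and the vectors $p$ expire in the order of their generation. The *support* of a state of stage $(l,k)$ consists of $r_{l,k}$, the children added so far, and $p_{l,k}$ if $l\ge1$.

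Proposition 3 gives the following values of $p_{j,i}$ at a state of stage $(l,k)$.

| Vector | Regular stage | Stage $k=M_l$ |
|---|---|---|
| $j\ne l,l+1$ | $1/2$ | $1/2$ |
| $j=l,\ i<k$ | in $[1-3/T,\ 1-1/T]$ | in $[3/8,\ 5/8]$ |
| $j=l,\ i=k$ | $1$ | $1$ |
| $j=l,\ i=k+1$ | in $2-\omega+[1/T,\ 3/T]$ | |
| $j=l,\ i>k+1$ | in $[1,\ 1+3/T]$ | |
| $j=l+1$, a child | $1$ if added, $0$ if not | |
| $j=l+1$, otherwise | in $[3/2,\ 5/2]$ | $1+S\sigma_{j,i}$ |

To evaluate the vectors $r$, give each state the nominal length $N(w)=\omega R/2$, $R/2$ or $R$, according as its stage is $(0,1)$, $(0,2)$ or later. For small $s$ and $c$, any two states satisfy

$$\left|\frac{\langle w,\tilde w\rangle}{|w|^2}-\frac{N(\tilde w)}{N(w)}\right|\le\frac\omega{10}.\tag{4.3}$$

Thus, for $j\ge1$,

$$\langle r_{j,i}+p_{j,i},w\rangle\in[0,3],\ \text{ and it is within }\omega/5\text{ of }2\text{ if }w\text{ has level at least }1.\tag{4.4}$$

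A finer estimate holds for two regular states of the same level $l\ge1$. Outside the $e$-direction they differ only in their bounded components in $H_l$ and $H_{l+1}$. Their squared norms differ by $O(1)$, so their $e$-coordinates differ by $O(1/R)$. For such a state $w$ and $i<M_l$, it follows that

$$\langle r_{l,i}+p_{l,i},w\rangle=2+\frac{|w|^2-|w_{l,i}|^2-|w-w_{l,i}|^2}{|w_{l,i}|^2}=2+O(R^{-2}).\tag{4.5}$$

**Lemma 4.1.** *Let $w$ be a state of level $l$.*

(a) *The vector generated on leaving $w$ has value at most $m_2/2$ at $w$.*

(b) *Every vector already generated and not expired, and every $\gamma_j$ with $j\le l$, has value at least 1 at $w$.*

(c) *If $G$ consists of such vectors and contains the support of $w$, then $\mathrm{Nr}(G)=w/|w|^2$.*

*Proof:* Let $(l,k)$ be the stage of $w$. A child not yet added has value 0. At a regular stage, the table and (4.4) give

$$0<\langle r_{l,k+1},w\rangle<2\omega.\tag{4.6}$$

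For $l=0$ this follows instead from (4.3). At $u_{l+1}$, the value of $r_{l+1,1}$ is at most $2-0.99S$. This proves (a).

The vector $w_{l,k}$ is a positive multiple of $p_{l,k}+r_{l,k}$, or of $r_{0,k}$ when $l=0$. These vectors have value 1 at $w_{l,k}$ and are orthogonal to the children. So $w$ is a positive combination of its support, whose members all have value 1.

The remaining generated and unexpired vectors $p$ have value at least 1 by the table. Earlier vectors $r_{0,i}$ are covered by (4.3). For $1\le j<l$, the value of $r_{j,i}$ is at least $3/2-\omega/5$. For $l\ge1$ and $i<k$, the value of $r_{l,i}$ is at least $11/8-\omega/5$ if $k=M_l$. If $k<M_l$, it is at least $1+1/T-O(R^{-2})\ge1$, by (4.5) and (4.1). For $j\le l$ the $z_j$-coordinate of $w$ is 1, so $\gamma_j$ has value at least $3/2$. This proves (b), and Proposition 1 gives (c). □

A convex function reveals the affine piece that is largest along the search ray. We therefore need the scheduled vector to have the smallest value among its competitors.

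**Lemma 4.2.** *Let $\mathcal F$ be the family of all vectors $p$, $r$ and $\gamma$.*

(a) *At a regular state of level $l$, the next generated vector has the smallest value among the members of $\mathcal F$ other than the $r_{j,i}$ with $j>l$. Those vectors have value at least $-3$.*

(b) *For $1\le l<T$, the vector $r_{l,1}$ has the smallest value in $\mathcal F$ at $u_l$.*

*Proof:* At a regular stage $(l,k)$, every $p$ has value at least $1/2$, except the children not yet added, which have value 0. Each $\gamma$ has value at least that of some $p$, or at least 1. The $r_{j,i}$ with $j\le l$ have value at least $1/2$, except $r_{l,k+1}$, which satisfies (4.6). Together with (4.4), this proves (a).

At $u_l$ the value of $r_{l,1}$ is at most $2-0.99S$. Every $p$ has positive value, and every $r$ of another level has value at least $-1$. Every $\gamma$ has value at least $-0.6S$, and $r_{l,M_l}$ has value at least $-1-0.9S$.

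It remains to consider $1<i<M_l$. We have

$$\langle r_{l,i},u_l\rangle=\frac{2\langle w_{l,i},u_l\rangle}{|w_{l,i}|^2}-1-S\sigma_{l,i}.$$

The vectors $U_{l,i}$ are orthogonal to $a_l$ and $b_l$. The observations preceding (4.5) therefore give $\langle w_{l,i}-w_{l,1},u_l\rangle=O(1)$. So the first term differs from its value for $i=1$ by $O(R^{-2})$. On the other hand, $S(\sigma_{l,1}-\sigma_{l,i})\ge S/(3R^2)$. Since $S$ is large, (b) follows. □

## 5. LOWER BOUNDS FOR THE ALGORITHM

Throughout this section the parameters and a trial rule are fixed, and $h\equiv-1$. The constants $c_1,c_2>0$, and the required smallness of $\varepsilon$, depend only on the parameters.

**Theorem 5.1.** *For every sufficiently small $\varepsilon$ there is a coercive, 11-Lipschitz, $C^\infty$ function $f$ in dimension $O(\varepsilon^{-8})$, with $f(0)-\min f\le1$, having the following property. Started at 0 with rule I, the algorithm has $|\mathrm{Nr}(G)|\ge\varepsilon$ throughout its first $2^{\lfloor c_1/\varepsilon^2\rfloor}$ iterations.*

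*Proof:* Take $R=1/(2\varepsilon)$ and $T=\lfloor c_1/\varepsilon^2\rfloor$, with $c_1$ small enough for (4.1). Add an orthogonal unit vector $e''$. Put before the schedule a state $w_0=\rho e''+e'$ of norm $1/\varepsilon$, supported by $g_0=w_0/|w_0|^2$. The move from $w_0$ generates $r_{0,1}$, and $g_0$ expires. Lemma 4.1(a) also holds for this move. All later states are shorter than $w_0$, so $\delta=\varepsilon$ as long as the algorithm follows the schedule.

Number the states $w_0,w_1,\dots$ and the generated vectors $g_0,g_1,\dots$. We construct $x_0=0$ and $x_{j+1}=x_j-\tau_jw_j$, with $g_j$ obtained at $x_j$.

*Choice of steps.* We maintain the property that expired vectors were obtained at distance greater than $\alpha_1\varepsilon$ from the current point, while all vectors generated after the last expired one were obtained at distance less than $\alpha_1\varepsilon$. The latter include the current support.

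Any two states have positive scalar product. Hence the distance from $x_j-\tau w_j$ to $x_i$, for $i\le j$, increases strictly with $\tau$ and decreases strictly with $i$. If nothing expires in move $j$, every sufficiently small $\tau>0$ preserves the property. If $g_i$ expires, take $\tau$ slightly greater than the positive step at which the distance to $x_i$ equals $\alpha_1\varepsilon$. In both cases there is an open interval of suitable steps.

Consecutive states are distinct and have the same $e'$-coordinate, so they are not parallel. Thus only finitely many $\tau_j$ make the next search line pass through a point examined before search $j$. Choose a suitable interval $(\tau^-,\tau^+)$ that excludes those steps.

*The line search.* Answer its trials as follows.

- If $\tau\le\tau^-$, declare $\tau\in$ LT and prescribe the gradient $w_j/|w_j|^2$.
- If $\tau\ge\tau^+$, declare $\tau\notin$ LT and prescribe the same gradient.
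- If $\tau^-<\tau<\tau^+$, declare $\tau\in$ LT and prescribe $g_{j+1}$.

The first two answers are not in RT, so the search continues after them. Doubling and bisection eventually give a trial of the third kind. It lies in LT and RT, so the search stops with $g_L=g_R=g_{j+1}$. Call this trial $\tau_j$. By Lemma 4.1(c), the next state is $w_{j+1}$. All points at which data have been prescribed are distinct.

*The function.* Consider the points where $r_{0,1},p_{1,1},p_{2,1},\dots,p_{T,1}$ are generated, followed by the final point. Each vector in this list is still within the deletion radius when the next point is reached. So the total displacement after the first move is at most $(T+1)\alpha_1\varepsilon$. Every state after $w_0$ has $e$-coordinate at least $\omega R/2$, and we may take $\tau_0\le2\alpha_1\varepsilon^2$. For small $c_1$ this gives

$$\sum_j\tau_j\le2\alpha_1\varepsilon^2+4(T+1)\alpha_1\varepsilon^2/\omega\le1/4.$$

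Let $\psi$ be smooth, with $|\psi'|\le1$, $\psi(t)\ge\max(t,-1/2)$, and $\psi(t)=t$ for $t\ge-1/4$. Put $f_0(x)=m_2\psi(\langle e',x\rangle)$. Then

$$f_0(x_j-\tau w_j)\ge f_0(x_j)-m_2\tau,$$

with equality for $0\le\tau\le\tau_j$. At each point $y$ with prescribed gradient $g_y$, add to $f_0$ the function

$$\chi(|x-y|/\varrho)\big(\eta_y+\langle g_y-\nabla f_0(y),x-y\rangle\big).$$

Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to 1 near 0 and to 0 on $[1,\infty)$, with $|\chi'|\le2$. Take $\eta_y=\varrho/2$ at trials declared outside LT, and $\eta_y=0$ otherwise.

For small $\varrho$ the added functions have disjoint supports, gradients of norm at most 10, and arbitrarily small values. They produce all the prescribed answers. Finally add a nonnegative, smooth, coercive, 1-Lipschitz function that vanishes on a ball containing these supports. □

A convex function cannot steer the line search in this way. In the next proof the iterate stays fixed during each level, and small decreases of $\delta$ cause the deletions.

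**Theorem 5.2.** *For every sufficiently small $\varepsilon$ there are a 2-Lipschitz convex polyhedral function $f$ in dimension $O(\varepsilon^{-4})$ and a subgradient oracle for $f$ with the following properties. The set $\{x:f(x)\le f(0)\}$ lies in the unit ball. Started at 0 with rule II, the algorithm has $f(x)-\min f>\varepsilon$ throughout its first $2^{\lfloor c_2/\varepsilon\rfloor}$ iterations.*

*Proof:* Take

$$R=\frac1{20\varepsilon},\qquad T=\Big\lfloor\frac{S}{100(1+\alpha_1)}\Big\rfloor,\qquad\bar\tau=\frac{2\alpha_1}{SR}.$$

Then $T$ has the form $\lfloor c_2/\varepsilon\rfloor$, and (4.1) holds for small $\varepsilon$.

*The function.* For the moment let $\tau_l\in[0.99\bar\tau,\bar\tau]$ and $\theta_l\in[1,3/2]$ be arbitrary, for $1\le l<T$. Put

$$x_0=0,\quad F_0=0,\qquad x_l=x_{l-1}-\tau_lu_l,\quad F_l=F_{l-1}-\tau_l.$$

Then $|x_l|\le1/50$ and $F_l\ge-1/(50R)$. Say that $r_{l,k}$, $p_{l+1,k}$ and $\gamma_l$ have *home* $l$. For $g\in\mathcal F$ with home $l$, let $\ell_g(x)=F_l+\langle g,x-x_l\rangle$. Choose a polyhedral norm $\nu$ with $|x|\le\nu(x)\le2|x|$, and define

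$$f(x)=\max\Big\{\nu(x)-1,\ \max_{g\in\mathcal F}\ell_g(x)\Big\}.$$

The *gap* $\Gamma_g(j)=F_j-\ell_g(x_j)$ vanishes at the home of $g$ and satisfies

$$\Gamma_g(j)-\Gamma_g(j-1)=\tau_j(\langle g,u_j\rangle-1).\tag{5.1}$$

We check that all gaps are nonnegative.

The vector $p_{l,k}$ has value $1+S\sigma_{l,k}$ at $u_l$, and a value in $[0,1]$ at every other $u_j$. So its gap is nonnegative for $j<l$. For $j\ge l$ the gap is at least $(0.89S-T)\bar\tau>0$. In particular,

$$\Gamma_{p_{l,k}}(l)=\tau_lS\sigma_{l,k}.\tag{5.2}$$

By Lemma 4.1(b), the gaps of $r_{l,k}$ and $\gamma_l$ do not decrease after $j=l$. The value of $\gamma_l$ is 1 at $u_l$, is $1+(0.9-\theta_l)S$ at $u_{l-1}$, and is $1/2$ at earlier $u_j$. Its earlier gaps are therefore nonnegative. By (4.4),

$$\Gamma_{r_{l,k}}(j)\ge0.99\bar\tau(0.9S-1)-2T\bar\tau\ge S\bar\tau/2=\alpha_1/R\qquad(j<l).\tag{5.3}$$

Consequently $f(x_l)=F_l$, and every vector with home $l$ is a subgradient at $x_l$. Since $\gamma_l$ has zero gap at both $l-1$ and $l$, the function $f$ is affine on $[x_{l-1},x_l]$. Let the oracle return $r_{0,1}$ at $x_0$ and $\gamma_l$ at $x_l$.

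*Searches at regular states.* Suppose the algorithm is at $x_l$ in a regular state $w$ of level $l$. The next scheduled vector $g$ has home $l$. By Lemma 4.1(a), for every $\tau>0$,

$$f(x_l-\tau w)\ge F_l-\tau\langle g,w\rangle>F_l-m_2\tau.$$

No trial is in LT, so by convexity every trial is in RT [13, Theorem 4.3]. Since $\delta\le1/|w|$, the search ends with $\tau_L=0$ and

$$\tau_R\le\alpha_2/|w|^2\le5\alpha_2/(\omega R)^2.\tag{5.4}$$

At $x_l-\tau_Rw$ the piece $\ell_g$ is maximal. Indeed, Lemma 4.2(a) covers all pieces $\ell$ except those of the $r_{j,i}$ with $j>l$. These gain only $O(R^{-2})$ on $\ell_g$, which is less than their gaps (5.3). Also $\nu-1\le-1/2$ there. Let the oracle return $g$ at this point.

*Searches between levels.* Suppose the algorithm is at $x_{l-1}$ in state $u_l$, where $l<T$, and that $1/\delta$ is the largest norm of a state visited so far. The stopping width $\zeta=\alpha_2\delta/|u_l|$ lies in $[\alpha_2/(2R^2),5\alpha_2/R^2]$. Thus $\zeta\le\bar\tau/100$ for small $s$.

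Starting from the given trial, simulate the search with these answers: steps at most $\bar\tau$ are in LT and not in RT, and larger steps are in RT and not in LT. The first finite bracket has width greater than $\bar\tau/2$. Hence the simulation ends with

$$\tau_L\le\bar\tau<\tau_R,\qquad\zeta/2<\tau_R-\tau_L\le\zeta.$$

Choose $\tau_l=\tau_L$, which lies in the allowed interval.

The function $f$ gives the same answers. Trials $\tau\le\tau_l$ lie on the affine segment, where $f=F_{l-1}-\tau$ and the returned gradient has value 1. Every other trial is at least $\tau_R$. For such a trial the piece of $r_{l,1}$ gives

$$f(x_{l-1}-\tau u_l)\ge F_l+S\zeta/4>F_{l-1}$$

when $\varepsilon$ is small. So it lies outside LT, and hence in RT. By Lemma 4.2(b), the oracle may return $r_{l,1}$ at $\tau_R$. The algorithm therefore moves to $x_l$ with $g_L=\gamma_l$ and $g_R=r_{l,1}$.

*Deletions.* Fix $\xi\in(0,0.01)$ so small that no state has norm in any of the open intervals $((1-\xi)R_{l,k},R_{l,k})$. Once $\tau_l$ is known, define $\theta_l$ by

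$$\sqrt{2+\theta_l^2}=(1-\xi)\tau_lSR/\alpha_1.\tag{5.5}$$

The right side lies in $[1.9,2]$, so $\theta_l\in[1,3/2]$. The left side equals $|\gamma_l-p_{l,k}|$ for every $k$.

At $x_l$, the left side of (3.1) is $\Gamma_g(l)$. Vectors with home $l$ are therefore never deleted there. For $l\ge1$ and $k<M_l$, (5.2) and (5.5) show that $p_{l,k}$ is deleted exactly when

$$1/\delta>(1-\xi)R_{l,k}.\tag{5.6}$$

If $1/\delta$ is the largest state norm so far, then by (4.2) this first happens in the iteration with state $w^3_{l,k}$. That is precisely when $p_{l,k}$ expires.

The last vector $p_{l,M_l}$ survives at $x_l$, because $0.9<(1-\xi)\delta R$. It has value 1 at $u_{l+1}$, so its gap at $x_{l+1}$ is still $0.9\tau_lS>1.7\alpha_1/R$. Its distance from the new gradient $\gamma_{l+1}$ is at most $3/2$, and $\delta\le1/R$. It is therefore deleted on arrival at $x_{l+1}$, again as scheduled. Other deletions affect only vectors $r$ and $\gamma$ of earlier levels. Lemma 4.1(c) now gives the next scheduled state.

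We must still verify the assumption on $\delta$. The state norms at levels $l\ge1$ have ratios arbitrarily close to 1, as do those within stage $(0,1)$. So the reduction in Step 2e can occur only on entering $u_1$ or $w^0_{1,1}$. Each such reduction leaves $\delta>|\mathrm{Nr}(G)|$, because $\beta_1\ge\beta_2$. In the first case all stored vectors have zero gap. In the second, (5.6) remains false and $p_{1,M_1}$ also survives. Thus $\mathrm{Nr}(G)$ does not change during the reductions, and on exit $1/\delta$ is the largest state norm so far.

*Consistency.* The data available to the trial rule on reaching $u_l$ involve only $\tau_j,\theta_j$ with $j<l$. The outcomes established above hold for all admissible later choices. So the successive choices define a single function $f$.

The points with prescribed subgradients are distinct. Indeed, each has the form $x_l-\tau w$ with $0\le\tau<0.99\bar\tau$, by (5.4) and the smallness of $s$. Its $e'$-coordinate $F_l-\tau$ determines $l$ and $\tau$, and distinct states give distinct points when $\tau>0$.

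*Distance from optimality.* Put $w_\infty=Re+e'+\frac12\sum_ja_j$. Estimate (4.3) also applies to $w_\infty$, with nominal length $R$. So every member of $\mathcal F$ has value at least $1/2$ at $w_\infty$. The point $-w_\infty/(5R)$ has norm at most $1/4$, and $\ell_g(0)\le0$ for all $g$. Hence $\min f\le-1/(10R)$. During the whole schedule,

$$f(x)-\min f\ge\frac1{10R}-\frac1{50R}>\varepsilon.$$

Finally, $f(0)=0$ and $f(x)\ge|x|-1$, which gives the assertion about the level set. □

## 6. UPPER BOUNDS FOR THE ALGORITHM

We now allow constraints and either deletion rule. As in [13, section 5], assume that every line search terminates and that all generated gradients have norm at most $L$. Let $x_j,G_j,w_j,\delta_j$ be the variables at the start of iteration $j=1,2,\dots$. The definition of LT gives

$$f(x_j)-f(x_{j+1})\ge m_2|x_{j+1}-x_j|/|w_j|.\tag{6.1}$$

Put $\mu=(\alpha_1-\alpha_2)/2$ and $\vartheta=1-\mu/\alpha_1$. Call the iterations $i,\dots,j$ a *window* if

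$$\sum_{i\le k<j}|x_{k+1}-x_k|\le\mu\delta_i\qquad\text{and}\qquad\delta_j\ge\vartheta\delta_i.$$

The elements of $G_i$ are *old*, and those added afterwards are *new*. Up to the start of iteration $j$, the point where a new element was obtained stays within $(\alpha_2+\mu)\delta_i\le\alpha_1\delta_j$ of the iterate. So the rules delete only old elements.

The gradient $g_R$ of iteration $k$ has value at most $m_1$ at $w_k$, and value at least 1 at later states of the window. Therefore

$$|w_l-w_k|\ge(1-m_1)/L\qquad(i\le k<l\le j).\tag{6.2}$$

**Lemma 6.1.** *Suppose a window has $M$ iterations and all its states have norm at most $1/\varepsilon$.*

(a) *If the rule deletes elements in $p$ of its first $M-1$ iterations, then $M\le(p+1)B$, where $B=1+L^2/((1-m_1)\varepsilon)^2$.*

(b) *In all cases, $M\le\exp\big(200L^2/((1-m_1)\varepsilon^2)\big)$.*

*Proof:* If iteration $k$ deletes nothing, Proposition 1 gives $\langle w_k,w_{k+1}\rangle\ge|w_k|^2$. By (6.2), $|w|^2$ then increases by at least $(1-m_1)^2/L^2$. This proves (a), which is essentially [13, Lemma 4.4].

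For (b), scale the gradients so that $L=1$, and write $Q\ge1$ for the resulting bound on the state norms. Number the states $1,\dots,M$. In the representation of $w_k$ from Proposition 1, let $P_k$ be the contribution of the old elements. Then $|P_k|\le Q^2$.

For $k<l$, the old elements of $G_l$ belong to $G_k$, and the new elements of $G_k$ belong to $G_l$. Hence

$$\langle P_l,w_k-w_l\rangle\ge0,\qquad\langle w_k-P_k,w_l-w_k\rangle\ge0.$$

With $\psi_k=|w_k|^2-2\langle P_k,w_k\rangle$, these inequalities give

$$|w_l-w_k|^2\le\psi_l-\psi_k+2\langle P_l,w_k\rangle-2\langle P_k,w_l\rangle.\tag{6.3}$$

For arbitrary $k,l$, (6.3) holds after adding $13Q^3$ to its right side. Read indices modulo $M$, and let $\mathbb E$ denote the average over $k$. For a lag $j\ge0$, at most a fraction $j/M$ of the pairs $(k,k+j)$ wrap around. Therefore

$$\mathbb E|w_{k+j}-w_k|^2\le2\,\mathbb E\langle P_k,w_{k-j}-w_{k+j}\rangle+13Q^3j/M.\tag{6.4}$$

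We may assume $M\ge104$. Let $m\ge1$ be the largest integer with $2^m\le M/52$. We sum (6.4) with the weights

$$K_j=\sum_{i=1}^m(m+1-i)\frac{2^{ij}}{(1+2^i)^{j+1}},$$

which combine geometric distributions with means $2^i$. In particular $\sum_jjK_j\le2^{m+2}$. For complex $z$ with $|z|=1$, put

$$\Phi(z)=\sum_jK_j(1-z^j)=\sum_{i=1}^m(m+1-i)\frac{t_i}{1+t_i},\qquad t_i=2^i(1-z).$$

Since $\operatorname{Re}t_i\ge0$, for $z\ne1$ we have

$$\Big|\operatorname{Im}\frac{t_i}{1+t_i}\Big|\le\min(|t_i|,|t_i|^{-1}),\qquad\operatorname{Re}\frac{t_i}{1+t_i}\ge\tfrac14\min(|t_i|,1)^2.$$

Let $i_0$ be the first index with $|t_i|\ge1$, or $m$ if there is none. Put $y=\min(|t_{i_0}|,1)$ and $\lambda=m+1-i_0$. The first bound is at most $2y\,2^{-|i-i_0|}$, and $m+1-i\le\lambda(1+|i-i_0|)$. Summing gives $|\operatorname{Im}\Phi|\le14y\lambda$. The terms with $i\ge i_0$ give $\operatorname{Re}\Phi\ge y^2\lambda^2/8$. Thus, for all $|z|=1$,

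$$4(\operatorname{Im}\Phi)^2\le56^2\cdot2\operatorname{Re}\Phi.\tag{6.5}$$

Let $V=\sum_jK_j\,\mathbb E|w_{k+j}-w_k|^2$. Expand $w_k=\sum_z\hat w(z)z^k$ over the $M$-th roots of unity. Parseval's identity and (6.5) give

$$V=\sum_z2\operatorname{Re}\Phi(z)\,|\hat w(z)|^2,$$

$$\mathbb E\Big|\sum_jK_j(w_{k-j}-w_{k+j})\Big|^2=\sum_z4(\operatorname{Im}\Phi(z))^2|\hat w(z)|^2\le56^2V.$$

By (6.4) and the Cauchy–Schwarz inequality, $V\le112Q^2\sqrt V+Q^3$. Hence $\sqrt V\le113Q^2$.

Each of the geometric distributions gives probability at most $3/5$ to the multiples of $M$. So (6.2) yields $V\ge(1-m_1)^2m^2/5$. It follows that $m\le253Q^2/(1-m_1)$. Since $M<104\cdot2^m$, this proves (b). □

*Remark:* The logarithm behind (b) is akin to the one in the norm of triangular truncation [11].

Partition a run greedily into maximal windows. If consecutive windows start at $i$ and $i'$, then (6.1) shows that

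$$\delta_{i'}<\vartheta\delta_i\qquad\text{or}\qquad f(x_i)-f(x_{i'})\ge m_2\mu\delta_i\min_{i\le k<i'}|w_k|^{-1}.\tag{6.6}$$

**Theorem 6.2.** *Suppose $|g_0|\ge\varepsilon$ and $f\ge f(x_0)-\Delta$ on the feasible set. With either rule, Step 2d produces $|\mathrm{Nr}(G)|<\varepsilon$ within*

$$\Big(1+\frac{\log(L/\varepsilon)}{\log(1/\vartheta)}+\frac{\Delta}{m_2\mu\varepsilon^2}\Big)\exp\Big(\frac{200L^2}{(1-m_1)\varepsilon^2}\Big)$$

*iterations.*

*Proof:* Until that event, $|w_j|\le1/\varepsilon$. Every new value of $\delta$ is at least the current $|\mathrm{Nr}(G)|$, because $\beta_1\ge\beta_2$. So $\varepsilon\le\delta_j\le L$. By (6.6), the first factor bounds the number of windows. Apply Lemma 6.1(b). □

**Theorem 6.3.** *Suppose the problem is unconstrained, $f$ is convex, and its initial level set has diameter at most $D$. With rule II and $q=1$, the algorithm reaches $f(x)-\min f\le\varepsilon$ within $(1/\varepsilon)^{C/\varepsilon}$ iterations, for $0<\varepsilon\le1/2$. Here $C$ depends only on $L$, $D$ and the parameters.*

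*Proof:* Write $\phi=f(x)-\min f$ and $D'=D+2L\alpha_1/\beta_2$. Every retained gradient has linearization error at most $2L\alpha_1\delta$. Averaging the subgradient inequalities, as in [13, Theorem 5.4], gives at Step 2d

$$\phi\le D|\mathrm{Nr}(G)|+2L\alpha_1\delta.$$

If Step 2e returns to Step 2c, then $\phi\le D'\beta_1\delta$. Otherwise $\phi\le D'|\mathrm{Nr}(G)|$. Initially $\phi\le D|g_0|$, and $\phi$ never increases. Therefore

$$\delta_j\ge\phi_j/D',\qquad|w_j|^{-1}\ge\phi_j/D'.$$

The second alternative in (6.6) now implies $1/\phi_{i'}-1/\phi_i\ge m_2\mu/D'^2$. So there are $O(1/\varepsilon)$ windows while $\phi>\varepsilon$.

A window starting at iteration $i$ has at most $2i-1$ old elements. By Lemma 6.1(a), with $\varepsilon/D'$ in place of $\varepsilon$, its length is $O(i/\varepsilon^2)$. Each window thus multiplies the iteration count by $O(\varepsilon^{-2})$, which proves the result. □

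Two small changes remove the exponential behavior. In the *restarted* version, whenever the rule deletes an element, all elements other than the latest $g_L,g_R$ are also discarded. In the *pruned* version, before each return to Step 1, $G$ is reduced to at most $n+1$ elements whose convex hull contains $\mathrm{Nr}(G)$.

**Corollary 6.4.** *With the other data fixed, the bounds of Theorems 6.2 and 6.3 become $O(\varepsilon^{-4})$ and $O(\varepsilon^{-3})$ for the restarted version. For the pruned version they become $O(n\varepsilon^{-4})$ and $O(n\varepsilon^{-3})$.*

*Proof:* The counts of windows and the proof of Lemma 6.1(a) remain valid for both versions. After a restart no old element remains, so $p\le1$. With pruning there are at most $n+1$ old elements, so $p\le n+1$. □

*Remarks:* Pruning is mentioned after Lemma 4.4 of [13] as an optional way to limit storage. Our examples have polynomial dimension, so on them it also reduces the iteration count from exponential to polynomial.

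Theorems 5.1 and 6.2 agree up to the constant in the exponent. We have not determined whether the factor $\log(1/\varepsilon)$ between the exponents of Theorems 5.2 and 6.3 is needed.

## REFERENCES

[1] Curtis, F.E. and X. Que, An Adaptive Gradient Sampling Algorithm for Non-smooth Optimization, *Optimization Methods and Software*, 28 (2013), 1302–1324.

[2] Davis, D., D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan and G. Ye, A Gradient Sampling Method with Complexity Guarantees for Lipschitz Functions in High and Low Dimensions, arXiv:2112.06969, 2021.

[3] De Loera, J.A., J. Haddock and L. Rademacher, The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential, *SIAM Journal on Computing*, 49 (2020), 138–169.

[4] Ding, Y. and Y.-X. Yuan, Exponential Deterministic Query Complexity of Goldstein Stationarity, arXiv:2609.38082, 2026.

[5] Dwork, C., M. Naor, T. Pitassi and G.N. Rothblum, Differential Privacy under Continual Observation, *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010, 715–724.

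[6] Johnson, W.B. and J. Lindenstrauss, Extensions of Lipschitz Mappings into a Hilbert Space, *Contemporary Mathematics*, 26 (1984), 189–206.

[7] Kiwiel, K.C., Efficiency of Proximal Bundle Methods, *Journal of Optimization Theory and Applications*, 104 (2000), 589–603.

[8] Kong, S. and A.S. Lewis, The Cost of Nonconvexity in Deterministic Nonsmooth Optimization, arXiv:2210.00652, 2022.

[9] Kornowski, G., The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization, arXiv:2609.17780, 2026.

[10] Kornowski, G., The Exponential Price of Determinism in Nonsmooth Nonconvex Optimization, arXiv:2609.23837, 2026.

[11] Kwapień, S. and A. Pełczyński, The Main Triangle Projection in Matrix Spaces and Its Applications, *Studia Mathematica*, 34 (1970), 43–68.

[12] Lemaréchal, C., An Extension of Davidon Methods to Nondifferentiable Problems, *Mathematical Programming Study*, 3 (1975), 95–109.

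[13] Mifflin, R., *An Algorithm for Constrained Optimization with Semismooth Functions*, RR-77-3, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1977.

[14] Nemirovski, A.S. and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] Wolfe, P., A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions, *Mathematical Programming Study*, 3 (1975), 145–173.

[16] Zhang, J., H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions, *Proceedings of the 37th International Conference on Machine Learning*, 2020, 11173–11182.
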